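\documentclass[10pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{informal}{Informal theorem}[section]
\newcommand{\eqdef}{\mathrel{\stackrel{\scriptscriptstyle\mathrm{def}}{=}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\diam}{\operatorname{diam}}
\renewcommand{\epsilon}{\varepsilon}

\title{Critical Snowflake Exponents for Reasoning Probes\\ on Looped Boolean Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
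\maketitle

\begin{abstract}
Kratsios, Livieri and Neuman studied graph convolutional probes of a looped tree circuit under a snowflaked loss $J^\alpha$. They suggested that, on general looped circuits, generalization may be controlled by the hitting-probability diameter. We give nearly matching upper and lower bounds on the worst-case generalization gap for general looped circuits. With $N$ queries the gap is $N^{-\min\{1/2,\,3\alpha/2\}}$, up to logarithms, and a size-independent $\mathcal O(1/\sqrt N)$ bound holds if and only if $\alpha\ge 1/3$. Below this threshold, a bound in terms of the diameter must be exponential in it, and we find the optimal exponent. When fan-in and fan-out are at most $D$, the optimal dependence on $D$ has phase transitions at $\alpha=1/3,1/5,\dots,1/(2r+1)$, where $r$ is the receptive radius of the probe. Below the last of these, even bounded degree does not ensure the rate $1/\sqrt N$. The lower bounds use explicit AND/NAND circuits and ReLU probes of any depth at least four.
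\end{abstract}

\section{Introduction}

A probe is an auxiliary model that is fitted at a few locations inside a computation and then used to describe the others. Kratsios, Livieri and Neuman~\cite{KLN} proposed a statistical model of this practice. The computation is a Boolean circuit whose output is fed back to its input, the probe is a graph convolutional network (GCN), and the data are noisy descriptions of $N$ randomly chosen gates. Errors are measured by a power $J^\alpha$, $0<\alpha<1$, of a Lipschitz loss. For perfect trees they state a generalization bound of order $1/\sqrt N$ whose constant is a power of the diameter of the circuit in the hitting-probability metric, and they suggest that the diameter may play this role on other looped circuits too~\cite[Theorem~3.1 and Section~4]{KLN}. We ask how far such guarantees can go:
\begin{center}
\emph{For which exponents $\alpha$ do probes generalize at the rate $1/\sqrt N$ on circuits of arbitrary size,\\ and what is the rate for the other exponents?}
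\end{center}

\paragraph{Why go beyond trees?}
A tree uses each intermediate value once. General circuits reuse intermediate values, and their fan-out measures how often. We shall see that this parameter determines the price of a small exponent.

\paragraph{Two competing effects.}
The probes of~\cite{KLN} propagate features with Chung's directed Laplacian~\cite{Chung}, whose row at a node is scaled by the stationary probability of that node. On a large circuit, most outputs of a probe are therefore tiny. The map $t\mapsto t^\alpha$, on the other hand, magnifies tiny discrepancies. Our results identify the exponents at which the second effect overtakes the first.

\subsection{Problem formulation}

\paragraph{Looped circuits.}
A \emph{circuit} is a finite directed acyclic graph with a single sink. Its nodes of in-degree zero are the inputs $v_1,\dots,v_B$. The other nodes form the set $\Gamma$ of \emph{gates}, and the sink $\mathtt o\in\Gamma$ is the output. The circuit has \emph{degree at most} $D\in\{2,3,\dots\}\cup\{\infty\}$ if no fan-in or fan-out exceeds $D$. As in~\cite{KLN}, we close the loop with tape cells $T_0,\dots,T_{B-1}$ and edges
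\[
\mathtt o\to T_0,\qquad T_{i-1}\to T_i\quad(1\le i<B),\qquad T_{i-1}\to v_i\quad(1\le i\le B).
\]
The result is a strongly connected digraph $G=(V,E)$. The perfect $\nu$-ary trees of~\cite{KLN} have degree $\nu$.

\paragraph{Features and labels.}
Each gate carries one of $m\ge2$ operations, such as AND or NAND, each defined for every fan-in. One round of computation produces a vector $\x\in\{0,1\}^\Gamma$ of gate values. The probe receives $\x$ and predicts, at every gate, a probability distribution over the $m$ operations.

\subsection{Overview and informal theorem}

\paragraph{Main contribution.}
We find the worst-case generalization gap as a joint function of $\alpha$, $D$, $N$ and the receptive radius $r$ of the probe (Theorem~\ref{thm:main}).

\begin{informal}
Over all looped circuits, the worst-case gap is $N^{-\min\{1/2,\,3\alpha/2\}}$. Over looped circuits of degree at most $D$, and for $N\ge D^{r-1}$, it is
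\begin{equation}\label{eq:phases}
\begin{cases}
N^{-1/2}, & \frac13\le\alpha<1,\\[3pt]
D^{\frac j2(1-(j+2)\alpha)}\,N^{-1/2}, & \frac1{2j+3}\le\alpha\le\frac1{2j+1},\quad j=1,\dots,r-1,\\[3pt]
D^{\alpha r(r-1)/2}\,N^{-(r+1/2)\alpha}, & 0<\alpha\le\frac1{2r+1}.
\end{cases}
\end{equation}
The upper bounds hold up to constants. The lower bounds hold up to logarithms and, in the last line, a factor $N^{\mathcal O(1/D)}$.
\end{informal}

\paragraph{Secondary (technical) contributions.}
We prove a bound for each individual circuit in which a R\'enyi entropy of the stationary distribution replaces the diameter (Proposition~\ref{prop:instance} and Corollary~\ref{cor:diam}). We also construct circuits on which bias-free ReLU probes, given one bit per gate, interpolate arbitrary values on $n$ gates at nearly the largest possible amplitude (Proposition~\ref{prop:circuit}).

\paragraph{Organization.}
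Section~\ref{s:prelim} fixes notation, and Section~\ref{s:main} states the results. Section~\ref{s:discussion} interprets them and discusses earlier work and the method. The upper bound is proved in Appendix~\ref{a:upper}, the circuits are built in Appendix~\ref{a:circuit}, and Appendix~\ref{a:main} completes the proofs.

\section{Preliminaries}\label{s:prelim}

We write $[N]=\{1,\dots,N\}$ and $t_+=\max\{t,0\}$. The Euclidean norm is $\|\cdot\|$. For a matrix $W$, the matrix $|W|$ consists of the absolute values of its entries, and $\|W\|_{\rm op}$ is the largest row sum of $|W|$. The symbols $\epsilon_i$ denote independent uniform signs. We use the conventions $\infty^0=1$ and $1/\infty=0$.

\paragraph{Laplacian and hitting-probability metric.}
Let $P$ be the transition matrix of the walk on $G$ that follows a uniformly chosen outgoing edge. Let $\phi$ be its stationary distribution and $\Phi=\operatorname{diag}(\phi)$. Chung's Laplacian is $\Phi-\frac12(\Phi P+P^\top\Phi)$, and we let $\Delta$ be its principal submatrix indexed by $\Gamma$. By stationarity,
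\begin{equation}\label{eq:rows}
\Delta_{vv}=\phi(v)>0,\qquad \sum_{u\in\Gamma}|\Delta_{vu}|\le2\phi(v).
\end{equation}
Let $\tau_v$ be the first positive time at which the walk is at $v$. The hitting-probability distance~\cite{Boyd} between distinct nodes is
\begin{equation}\label{eq:metric}
d_G(v,w)\eqdef-\log\big(\phi(v)\,\mathbb P_v[\tau_w<\tau_v]\big)=\log\big(\E_v\tau_w+\E_w\tau_v\big).
\end{equation}
The second equality holds for every finite irreducible chain~\cite[Corollary~2.8]{AF}. We write $\diam(G)$ for the diameter in this metric.

\paragraph{Graph convolutional probes.}
Following~\cite{KLN}, we identify the open probability simplex on $m$ points, in its Aitchison geometry, with Euclidean $\R^{m-1}$ through the isometric log-ratio map. The uniform distribution corresponds to $\mathbf 0$.

\begin{definition}[{cf.\ \cite[Definition~2.1]{KLN}}]\label{def:gcn}
Fix integers $L\ge2$ and $p\ge1$, numbers $\beta_1,\dots,\beta_L>0$, and a $1$-Lipschitz function $\sigma$ with $\sigma(0)=0$. The class $\mathcal H$ consists of the maps $f:\Gamma\to\R^{m-1}$ whose values are the columns of $W_L\mathbf H_{L-1}$, where
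\[
\mathbf H_0=\x^\top,\qquad \mathbf H_l=\sigma\big(W_l\mathbf H_{l-1}\Delta^p\big)\quad(1\le l<L),\qquad \|W_l\|_{\rm op}\le\beta_l\quad(1\le l\le L).
\]
The hidden widths are arbitrary. The \emph{receptive radius} is $r\eqdef p(L-1)$.
\end{definition}

\begin{remark}[Conventions]
The graph induced on $\Gamma$ is acyclic, so it has no Chung Laplacian of its own. We read the Laplacian on $\Gamma$ as a restriction, in line with the estimates of~\cite[Appendix~B]{KLN}. Those estimates also use $\sigma(0)=0$ and do not depend on the widths.
\end{remark}

\section{Setup and main result}\label{s:main}

Fix $\eta\in(0,1)$. The label $\y_v\in\R^{m-1}$ of a gate $v$ is the distribution that gives mass $\eta$ to the operation at $v$ and divides the rest equally among the other operations. Put $K_\eta=\max_{v,w}\|\y_v-\y_w\|$, which is bounded in terms of $m$ and $\eta$. Let $J\ge0$ be a loss with
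\[
|J(\hat\y,\y)-J(\hat\y',\y')|\le C_J\max\{\|\hat\y-\hat\y'\|,\|\y-\y'\|\}.
\]
For independent samples $V_1,\dots,V_N$ from a probability measure $\mu$ on $\Gamma$, the generalization gap is
\[
\Gap\eqdef\sup_{f\in\mathcal H}\Big|\sum_{v\in\Gamma}\mu(v)J(f(v),\y_v)^\alpha-\frac1N\sum_{i=1}^NJ(f(V_i),\y_{V_i})^\alpha\Big|.
\]

Snowflaking destroys the Lipschitz property only where $J$ is close to zero, so a lower bound needs a hypothesis on the zeros of $J$. Our lower bounds are proved under the following assumption.
\begin{itemize}
\item[(A)] $L\ge4$, $\sigma(t)=t_+$, and the operations include AND and NAND. Moreover, if $\y_\wedge$ denotes the label of an AND gate, there are a unit vector $\mathbf u$ and a number $c_J>0$ with
\[
J(\mathbf 0,\y_\wedge)=0\qquad\text{and}\qquad J(t\mathbf u,\y_\wedge)\ge c_Jt\quad\text{for }0\le t\le c_J.
\]
\end{itemize}
For every $\eta\ne1/m$, the condition on $J$ is met by the perceptron-type loss
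\[
J(\hat\y,\y)=\Big(\|\hat\y-\y\|-\sqrt{\|\hat\y\|^2+\|\y\|^2}\Big)_+,
\]
with $\mathbf u=-\y_\wedge/\|\y_\wedge\|$. This loss is positive exactly when $\langle\hat\y,\y\rangle<0$. For $m=2$, that means that the prediction and the label favor different operations. For $\eta=1/m$, the condition is met by the Aitchison distance.

Constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $L,p,\beta_1,\dots,\beta_L,m,\eta,C_J,c_J$. They never depend on the circuit, $\x$, $\mu$, $D$, $N$ or $\alpha$. Define
\begin{equation}\label{eq:Psi}
\gamma(n)\eqdef\frac1{\sqrt n}\prod_{j=0}^{r-1}\min\Big\{1,\frac{D^j}{n}\Big\},
\qquad
\Psi\eqdef\max_{n\in[N]}\sqrt{\frac nN}\;\gamma(n)^\alpha .
\end{equation}
Let $n_*$ be the smallest maximizer, and put $\Lambda\eqdef n_*^{1/D}\log(4n_*)$.

\begin{theorem}[Main result]\label{thm:main}
Let $\alpha\in(0,1)$, $N\ge1$ and $2\le D\le\infty$.
\begin{enumerate}
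\item[(i)] For every looped circuit of degree at most $D$, every $\x$ and every $\mu$, we have $\E\Gap\lesssim\Psi$. For each $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Gap\lesssim\Psi+\sqrt{\log(1/\delta)/N}.
\]
\item[(ii)] Assume \textup{(A)} and let $C=4r+12$. There is a looped AND/NAND circuit of degree at most $D$, with a single input set to $0$, such that for the uniform measure $\mu$ on its gates
\[
\E\Gap\gtrsim\Lambda^{-C}\,\Psi .
\]
For another measure of full support on the same circuit, $\E\Gap\gtrsim\Lambda^{-C\alpha}\,\Psi$.
\end{enumerate}
\end{theorem}

To evaluate $\Psi$, regard $\log(\sqrt n\,\gamma(n)^\alpha)$ as a function of $\log n$. It is concave and piecewise linear. Its slope is $\frac12(1-(2j+1)\alpha)$ for $D^{j-1}<n<D^j$, $1\le j<r$, and $\frac12(1-(2r+1)\alpha)$ for $n>D^{r-1}$. Hence $\Psi=N^{-\min\{1/2,3\alpha/2\}}$ when $D\ge N$, and $\Psi$ is given by~\eqref{eq:phases} when $N\ge D^{r-1}$.

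If $\alpha\ge1/(2r+1)$, then $n_*\le D^{r-1}$ and so $\Lambda\lesssim\log D$, uniformly in $N$. If $D\ge\log N$, then $\Lambda\lesssim\log(4N)$ for every $\alpha$.

Call $\alpha$ \emph{size-free for degree $D$} if $\sqrt N\,\E\Gap$ is bounded uniformly over $N$, over looped circuits of degree at most $D$ and their inputs, and over $\mu$.

\begin{corollary}[Critical exponents]\label{cor:critical}
Assume \textup{(A)}.
\begin{enumerate}
\item[(i)] The exponent $\alpha$ is size-free for $D=\infty$ if and only if $\alpha\ge1/3$.
\item[(ii)] It is size-free for every finite $D$ if and only if $\alpha\ge1/(2r+1)$. More precisely, if $D$ is a power of two, then no $\alpha<\big(2r+1+\frac4{D-1}\big)^{-1}$ is size-free for degree $D$.
\item[(iii)] For arbitrarily large $k$, there are a looped circuit of degree two with $k$ gates and a measure $\mu$ of full support such that $\E\Gap\gtrsim1$ for $\alpha=1/\log k$ and some $N\asymp\sqrt k$.
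\end{enumerate}
\end{corollary}

\begin{corollary}[Optimal dependence on the diameter]\label{cor:diam}
Let $\alpha<1/3$ and $q=2\alpha/(1-\alpha)$, and let $\mathsf H_q(\phi)=\frac1{1-q}\log\sum_{v\in V}\phi(v)^q$ be the R\'enyi entropy. Every looped circuit satisfies
\[
\sqrt N\,\E\Gap\;\lesssim\;\exp\Big(\frac{1-3\alpha}2\,\mathsf H_q(\phi)\Big)\;\le\;\exp\Big(\frac{1-3\alpha}2\,\diam(G)\Big).
\]
Under \textup{(A)}, the coefficient $(1-3\alpha)/2$ cannot be decreased in either bound, even for uniform sampling.
\end{corollary}

\section{Interpretation and proof strategy of main theorem}\label{s:discussion}

\paragraph{Reading the rate.}
The following heuristic explains~\eqref{eq:Psi}. Suppose a probe is to fit noise on $n$ gates. A typical one has stationary mass at most about $1/n$. A gate at distance $j$ can be shared by about $D^j$ of them, so it can have mass about $\min\{1,D^j/n\}$. A signal traveling $r$ steps is damped by the product of these masses. Realizing arbitrary signs with bounded weights costs another factor $n^{-1/2}$. This gives the amplitude $\gamma(n)$, which the loss turns into $\gamma(n)^\alpha$. Sampling fluctuations on $n$ points contribute $\sqrt{n/N}$. Each time $\alpha$ falls below $1/(2j+1)$, $j<r$, the best choice of $n$ jumps from $D^{j-1}$ to $D^j$.

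\paragraph{The diameter and the role of $\alpha$.}
The constant in~\cite[Theorem~3.1]{KLN} grows like $\diam(G)^{5\alpha/2}$. Corollary~\ref{cor:diam} rules out every polynomial dependence on the diameter for general circuits once $\alpha<1/3$. This applies to high-probability bounds of the form considered there, since integrating them over $\delta$ bounds the expectation.

In~\cite{KLN}, size-independence is obtained by taking $\alpha$ inversely proportional to the height of the tree, that is, $\alpha\asymp1/\log k$. Corollary~\ref{cor:critical}(iii) shows that this choice fails as soon as fan-out two is allowed. On general circuits it is a \emph{large} exponent that gives size-independence.

\paragraph{Relation to the one-dimensional embedding.}
Our circuits are not trees, so they do not contradict the statement of~\cite[Theorem~3.1]{KLN}. They do conflict with the tools used to prove it, Proposition~A.1 and Lemma~A.1 there, which are formulated for all finite metric spaces with distances at least one. Those two statements fail as written. For $k$ points at mutual distance one, the first asserts an embedding into $\R$ with distortion below $5$, whereas ordering the images shows that the distortion is at least $k-1$. On the same space the Wasserstein distance in the second is the total variation distance, which is at least $1/2$ between the uniform measure and any empirical measure with $N\le k/2$. We use neither statement.

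\paragraph{Scope and open cases.}
The results concern the uniform gap over $\mathcal H$, and the lower bounds use widths of order up to $N$. A particular training algorithm may do better. We have no matching lower bound for $L\in\{2,3\}$. For a fixed $D$, Corollary~\ref{cor:critical}(ii) locates the last transition only within a window, which is $[\frac1{2r+5},\frac1{2r+1}]$ for $D=2$ and shrinks to a point as $D\to\infty$.

\subsection{A proof strategy based on stationary mass}

The snowflaked loss was used for transductive GCN bounds in~\cite{Detering}, with $\alpha=1/2$, and then in~\cite{KLN}. Both papers rely on metric embeddings. Most other bounds for graph networks treat Lipschitz or margin losses. Garg, Jegelka and Jaakkola~\cite{Garg} reduce the Rademacher complexity to local computation trees. Liao, Urtasun and Zemel~\cite{Liao} give bounds in terms of the maximum degree, and Ju et al.~\cite{Ju} replace the degree by a spectral norm. Esser et al.~\cite{Esser} give transductive bounds in terms of row-sum norms. Lv~\cite{Lv} proves width-independent upper and lower bounds for one hidden layer. In these works the graph affects the constant in front of the rate. Here it also affects the exponent of $N$, and to see this one must keep a separate scale at each node.

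\paragraph{Outline of the proof of Theorem~\ref{thm:main}.}
\begin{itemize}
\item[\bf Step 1:] We bound weighted Rademacher averages of $\mathcal H$ by the vector $|\Delta|^r\mathbf 1$. The argument is the layer-by-layer peeling of Bartlett and Mendelson~\cite{BM}, with each aggregation written as an expectation over one random neighbor.
\item[\bf Step 2:] We truncate the loss at a level that depends on the node and apply Maurer's contraction inequality~\cite{Maurer}. This produces the $\ell^q$ (quasi-)norm of $|\Delta|^r\mathbf 1$ with $q=2\alpha/(1-\alpha)$. The threshold $\alpha=1/3$ corresponds to $q=1$.
\item[\bf Step 3:] We build a circuit whose stationary flows store a different address at each of $n$ gates, and show that a ReLU probe can read the addresses exactly. The last hidden layer then interpolates, by a Gaussian-kernel version of the Fourier argument of Barron~\cite{Barron} and Breiman~\cite{Breiman}.
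\end{itemize}

\begin{thebibliography}{99}
\bibitem{AF} D.~Aldous and J.~A. Fill. \emph{Reversible Markov Chains and Random Walks on Graphs}. Monograph, 2002, recompiled 2014.
\bibitem{Barron} A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory} 39 (1993), 930--945.
\bibitem{BM} P.~L. Bartlett and S.~Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. \emph{J. Mach. Learn. Res.} 3 (2002), 463--482.
\bibitem{Boyd} Z.~M. Boyd, N.~Fraiman, J.~Marzuola, P.~J. Mucha, B.~Osting and J.~Weare. A metric on directed graphs and Markov chains based on hitting probabilities. \emph{SIAM J. Math. Data Sci.} 3 (2021), 467--493.
\bibitem{Breiman} L.~Breiman. Hinging hyperplanes for regression, classification, and function approximation. \emph{IEEE Trans. Inform. Theory} 39 (1993), 999--1013.
\bibitem{Chung} F.~Chung. Laplacians and the Cheeger inequality for directed graphs. \emph{Ann. Comb.} 9 (2005), 1--19.
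\bibitem{Detering} N.~Detering, L.~Galimberti, A.~Kratsios, G.~Livieri and A.~M. Neuman. Learning from one graph: transductive learning guarantees via the geometry of small random worlds. arXiv:2509.06894, 2025.
\bibitem{Esser} P.~M. Esser, L.~Chennuru Vankadara and D.~Ghoshdastidar. Learning theory can (sometimes) explain generalisation in graph neural networks. arXiv:2112.03968, 2021.
\bibitem{Garg} V.~K. Garg, S.~Jegelka and T.~Jaakkola. Generalization and representational limits of graph neural networks. arXiv:2002.06157, 2020.
\bibitem{Ju} H.~Ju, D.~Li, A.~Sharma and H.~R. Zhang. Generalization in graph neural networks: improved PAC-Bayesian bounds on graph diffusion. arXiv:2302.04451, 2023.
\bibitem{KLN} A.~Kratsios, G.~Livieri and A.~M. Neuman. Statistical guarantees for reasoning probes on looped Boolean circuits. arXiv:2602.03970, 2026.
\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
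\bibitem{Liao} R.~Liao, R.~Urtasun and R.~Zemel. A PAC-Bayesian approach to generalization bounds for graph neural networks. arXiv:2012.07690, 2020.
\bibitem{Lv} S.~Lv. Generalization bounds for graph convolutional neural networks via Rademacher complexity. arXiv:2102.10234, 2021.
\bibitem{Maurer} A.~Maurer. A vector-contraction inequality for Rademacher complexities. \emph{Algorithmic Learning Theory}, 2016. arXiv:1605.00251.
\end{thebibliography}

\appendix

\section{Weighted Rademacher averages and the upper bound}\label{a:upper}

We use two contraction inequalities. First, if $\mathcal T\subset\R^s$ is bounded and the $\varphi_i$ are $1$-Lipschitz with $\varphi_i(0)=0$, then by~\cite[Theorem~4.12]{LT},
\begin{equation}\label{eq:LT}
\E\sup_{t\in\mathcal T}\Big|\sum_i\epsilon_i\varphi_i(t_i)\Big|\le2\,\E\sup_{t\in\mathcal T}\Big|\sum_i\epsilon_it_i\Big|.
\end{equation}
Second, let $\psi_i$ be real-valued and $\Theta_i$ vector-valued maps on a countable set, with $|\psi_i(f)-\psi_i(f')|\le\|\Theta_i(f)-\Theta_i(f')\|$. Then by~\cite[Theorem~3]{Maurer},
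\begin{equation}\label{eq:Maurer}
\E\sup_f\sum_i\epsilon_i\psi_i(f)\le\sqrt2\,\E\sup_f\sum_{i,e}\epsilon_{ie}\Theta_i(f)_e .
\end{equation}
We apply this to continuous maps on $\mathcal H$, by passing to a countable dense subset.

For $b\in(0,\infty)^\Gamma$, call a class $\mathcal F\subset\R^\Gamma$ \emph{$b$-dominated} if
\[
\E\sup_{g\in\mathcal F}\Big|\sum_i\epsilon_ia_ig(u_i)\Big|\le\Big(\sum_ia_i^2\,b(u_i)^2\Big)^{1/2}
\]
for all finite sequences of gates $u_i$, repetitions allowed, and all real $a_i$. A sequence of length one shows that $|g|\le b$ for all $g\in\mathcal F$.

\begin{lemma}\label{lem:dom}
Each of the $m-1$ coordinate classes of $\mathcal H$ is $b_*$-dominated, where $b_*\eqdef2^{L-1}\beta_1\cdots\beta_L\,|\Delta|^r\mathbf 1$.
\end{lemma}

\begin{proposition}\label{prop:instance}
Let $q=2\alpha/(1-\alpha)$. For every looped circuit, every $\x$ and every $\mu$,
\[
\E\Gap\le\frac{C_J^\alpha}{\sqrt N}\bigg(K_\eta^\alpha+6m\max_{S\subset\Gamma,\ \#S\le N}\Big(\sum_{v\in S}b_*(v)^q\Big)^{\alpha/q}\bigg).
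\]
\end{proposition}

\begin{lemma}\label{lem:holder}
If the degree is at most $D$ and $S\subset\Gamma$ is nonempty, there is an integer $n\in[\#S]$ such that $\big(\sum_{v\in S}b_*(v)^q\big)^{\alpha/q}\lesssim\sqrt n\,\gamma(n)^\alpha$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:dom}]
The class $\{\x\}$ is $\mathbf 1$-dominated, by the Cauchy--Schwarz inequality. Suppose that $\mathcal F$ is $b$-dominated. Linear combinations of its members with coefficients of $\ell^1$-norm at most $\beta$ form a $\beta b$-dominated class. The class $\sigma\circ\mathcal F$ is $2b$-dominated, by~\eqref{eq:LT} with $\varphi_i(t)=a_i\sigma(t/a_i)$ for $a_i\neq0$.

We claim that $\Delta\mathcal F$ is $b'$-dominated, where $b'=|\Delta|b$. Independently of the signs, draw gates $U_i$ with $\mathbb P[U_i=u]=|\Delta_{u_iu}|\,b(u)/b'(u_i)$, and set
\[
a_i'=a_i\operatorname{sgn}(\Delta_{u_iU_i})\,\frac{b'(u_i)}{b(U_i)} .
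\]
Then $a_i(\Delta g)(u_i)=\E_U[a_i'g(U_i)]$ for every $g$. By Jensen's inequality,
\[
\E\sup_{g\in\mathcal F}\Big|\sum_i\epsilon_ia_i(\Delta g)(u_i)\Big|
\le\E_U\Big(\sum_i(a_i')^2b(U_i)^2\Big)^{1/2}=\Big(\sum_ia_i^2\,b'(u_i)^2\Big)^{1/2},
\]
which is the claim. A coordinate of a probe is obtained from $\x$ by $r$ applications of $\Delta$, $L$ linear combinations and $L-1$ activations.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:instance}]
By scaling we may assume $C_J=1$. The function $v\mapsto J(\mathbf 0,\y_v)^\alpha$ does not depend on $f$ and has oscillation at most $K_\eta^\alpha$. It therefore contributes at most $K_\eta^\alpha/\sqrt N$ to the expected gap, and it remains to treat
\[
\ell_v(f)\eqdef J(f(v),\y_v)^\alpha-J(\mathbf 0,\y_v)^\alpha .
\]
Since $0\in\mathcal H$ and $\ell_v(0)=0$, symmetrization bounds the expected gap of these functions by
\begin{equation}\label{eq:sym}
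\frac2N\,\E\sup_f\Big|\sum_v\xi_v\ell_v(f)\Big|\le\frac4N\,\E\sup_f\sum_v\xi_v\ell_v(f),
\qquad \xi_v\eqdef\sum_{i:\,V_i=v}\epsilon_i .
\end{equation}
Condition on the sample and on the numbers $a_v=|\xi_v|$. The set $S=\{v:a_v>0\}$ has at most $N$ elements, and the signs of the $\xi_v$, $v\in S$, are independent and uniform. If $S$ is empty there is nothing to bound. Otherwise put
\[
\Sigma=\sum_{v\in S}b_*(v)^q,\qquad t_v=\Sigma^{-1/2}\,b_*(v)^{1/(1-\alpha)} .
\]
Replacing $J(f(v),\y_v)$ by $\max\{J(f(v),\y_v),t_v\}$ changes $\ell_v(f)$ by at most $t_v^\alpha$ and makes it a $t_v^{\alpha-1}$-Lipschitz function of $f(v)$. Apply~\eqref{eq:Maurer} with $\Theta_v(f)=a_vt_v^{\alpha-1}f(v)$, and then Lemma~\ref{lem:dom} to each coordinate. This gives
\[
\E_\epsilon\sup_f\sum_{v\in S}\epsilon_va_v\ell_v(f)
\le\sum_{v\in S}a_vt_v^\alpha+\sqrt2(m-1)\Big(\sum_{v\in S}a_v^2\,t_v^{2\alpha-2}\,b_*(v)^2\Big)^{1/2}.
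\]
By the choice of $t_v$, we have $\sum_{v\in S}t_v^{2\alpha}=\Sigma^{1-\alpha}$ and $t_v^{2\alpha-2}b_*(v)^2=\Sigma^{1-\alpha}$. The right side is thus at most $\sqrt2\,m\,\|a\|\,\Sigma^{(1-\alpha)/2}$. Finally, $(1-\alpha)/2=\alpha/q$ and $\E\|a\|^2=N$. Substituting into~\eqref{eq:sym} proves the proposition.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:holder}]
For $0\le j<r$, let $\phi_j(v)$ be the maximum of $\phi$ on the ball of radius $j$ about $v$ in the undirected graph induced on $\Gamma$. By~\eqref{eq:rows} and induction, $|\Delta|^r\mathbf 1\le2^r\prod_{j<r}\phi_j$. Set $\phi_r\equiv1$, $s_r=\#S$, and $s_j=\min\{D^j,\#S\}$ for $j<r$. A gate lies in at most $(2D+1)^j$ balls of radius $j$, and $\phi$ has total mass one. Hence
\[
\phi_j\le1\qquad\text{and}\qquad\sum_{v\in S}\phi_j(v)\le3^rs_j\qquad(0\le j\le r).
\]
Let $i=\min\{r,\lfloor1/q\rfloor\}$ and $n=s_i$. Then $1-iq\ge0$, and $1-iq\le q$ if $i<r$. H\"older's inequality gives
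\[
\sum_{v\in S}\prod_{j<r}\phi_j(v)^q\le\sum_{v\in S}\phi_i(v)^{1-iq}\prod_{j<i}\phi_j(v)^q\le3^r\,n\prod_{j<i}\Big(\frac{s_j}n\Big)^q .
\]
For $j<i$ we have $s_j/n=\min\{1,D^j/n\}$, and for $i\le j<r$ this minimum equals one. The right side is therefore $3^rn(\sqrt n\,\gamma(n))^q$. Raising to the power $\alpha/q=(1-\alpha)/2$ completes the proof.
\end{proof}

\section{Construction of the circuits}\label{a:circuit}

Assume (A) throughout this section. Let $n\ge2$ be a power of two. Let $d$ be the largest power of two not exceeding $\min\{D,2+\log_2n\}$, and let $D_0$ be the largest power of two not exceeding $\min\{D,n\}$. Put
\[
Q\eqdef2^{\lceil\log_2(n)/(d-1)\rceil}\le n,\qquad w_j\eqdef\min\{D_0^j,\,n/Q\}\quad(0\le j<r).
\]
Since $d-1\ge\frac14\min\{D,2+\log_2n\}$ and $D_0\ge\frac12\min\{D,n\}$,
\begin{equation}\label{eq:params}
Q\le32\,n^{4/D},\qquad \frac{w_j}n\ge\frac1{2^jQ}\min\Big\{1,\frac{D^j}n\Big\}.
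\end{equation}

\begin{proposition}\label{prop:circuit}
There are a looped AND/NAND circuit of degree at most $D$, with a single input set to $0$, and a set $Z$ of $n$ AND gates in it, such that:
\begin{enumerate}
\item[(i)] $\#\Gamma\asymp d^2Qn$ and $\exp(\diam(G))\lesssim d^2Qn\log(2n)$;
\item[(ii)] there is a number $\rho\le c_J$ with
\begin{equation}\label{eq:rho}
\rho\gtrsim\frac1{\sqrt n\,Q^2\log^{2r+4}(2n)}\prod_{j=0}^{r-1}\frac{w_j}n
\end{equation}
such that, for each $\mathbf s\in[-1,1]^Z$, some $f\in\mathcal H$ satisfies $f(z)=\rho\,s_z\mathbf u$ for all $z\in Z$.
\end{enumerate}
\end{proposition}

The last hidden layer of the probe is supplied by the following lemma.

\begin{lemma}\label{lem:interp}
Let $\xi_1,\dots,\xi_n\in[-R,R]^d$ have first coordinate $1$ and pairwise distances at least $h\in(0,1]$. Every $\mathbf s\in[-1,1]^n$ can be written as
\[
s_z=\sum_{i=1}^{n+1}\lambda_i\langle\mathbf w_i,\xi_z\rangle_+\quad(z\in[n]),
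\qquad\|\mathbf w_i\|_1\le1,\qquad\sum_i|\lambda_i|\le C_R\,\sqrt n\,d^2h^{-2}\log(2n),
\]
where $C_R$ depends only on $R$.
\end{lemma}

\begin{proof}
Let $\mathcal A\subset\R^n$ be the convex hull of the vectors $\pm(\langle\mathbf w,\xi_z\rangle_+)_z$ with $\|\mathbf w\|_1\le1$. It is compact and symmetric, so its gauge $\|\cdot\|_{\mathcal A}$ is a norm on its span. By Carath\'eodory's theorem, it suffices to bound $\|\mathbf s\|_{\mathcal A}$.

Let $\omega\in\R^d\setminus\{0\}$, $\Omega=\|\omega\|_1$ and $\psi(t)=\cos(\Omega t+\vartheta)$. For $|t|\le R$, Taylor's formula reads
\[
\psi(t)=\psi(-R)+\psi'(-R)(t+R)_++\int_{-R}^R\psi''(u)(t-u)_+\,du .
\]
Take $t=t_z=\langle\omega,\xi_z\rangle/\Omega$. Because the first coordinate of $\xi_z$ is $1$, the constant vector $\mathbf 1$ has gauge at most $1$, and $((t_z-u)_+)_z$ has gauge at most $1+R$. Consequently
\begin{equation}\label{eq:cos}
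\big\|\big(\cos(\langle\omega,\xi_z\rangle+\vartheta)\big)_z\big\|_{\mathcal A}\le C_R'\,(1+\|\omega\|_1^2).
\end{equation}

Now let $\omega$ be Gaussian with covariance $\kappa^2I$, where $\kappa^2=2h^{-2}\log(2n)$. The matrix
\[
\mathsf K_{zz'}=\E\,e^{\mathrm i\langle\omega,\xi_z-\xi_{z'}\rangle}=e^{-\kappa^2\|\xi_z-\xi_{z'}\|^2/2}
\]
has unit diagonal and off-diagonal entries in $[0,1/(2n)]$, so $\mathsf K\succeq I/2$. Put $\hat s(\omega)=\sum_z(\mathsf K^{-1}\mathbf s)_z\,e^{-\mathrm i\langle\omega,\xi_z\rangle}$. Then
\[
s_z=\E\operatorname{Re}\big(\hat s(\omega)e^{\mathrm i\langle\omega,\xi_z\rangle}\big),\qquad
\E|\hat s(\omega)|^2=\mathbf s^\top\mathsf K^{-1}\mathbf s\le2n .
\]
By~\eqref{eq:cos}, the Cauchy--Schwarz inequality and $\E\|\omega\|_1^4\le3d^4\kappa^4$, we obtain $\|\mathbf s\|_{\mathcal A}\le C_R'\sqrt{2n}\,(1+\sqrt3\,d^2\kappa^2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:circuit}]
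Put $a=r-p$ and $a'=r-2p=p(L-3)\ge1$.

\medskip\noindent\emph{Step 1: the circuit.}
Write $n=Q_0Q_1\cdots Q_{d-1}$, where $Q_0=1$ and each $Q_i$ is a power of two not exceeding $Q$. Let
\[
I_i=\{2Q-Q_i+1,\ 2Q-Q_i+3,\ \dots,\ 2Q+Q_i-1\},\qquad Z=I_0\times\dots\times I_{d-1}.
\]
The set $I_i\subset(Q,3Q)$ has $Q_i$ elements and mean $2Q$, and $I_0=\{2Q\}$. The $n$ elements of $Z$ are the gates of \emph{level} $0$.

For $0\le i<d$ and $t\in I_i$, the size $n/Q_i$ of $\{z\in Z:z_i=t\}$ is a multiple of $w_{r-1}$. Partition this set into blocks of size $w_{r-1}$. To each block attach a \emph{feeder of type $i$ and weight $t$}, built from new gates as follows.
\begin{itemize}
\item Take a tree directed away from its root, with the root at level $r-1$ and the block as its set of leaves. A node of level $j\ge1$ has $w_j/w_{j-1}\le D$ out-neighbors, all of level $j-1$.
\item Replace the part on levels $a,\dots,r-1$ by two copies, called \emph{left} and \emph{right}. Each node of level $a-1$ now has one in-neighbor in each copy.
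\item Give each of the two roots $d$ new in-neighbors of level $r$, called \emph{sources}.
\end{itemize}
Thus each $z\in Z$ is a leaf of exactly one feeder of each type $i$, and this feeder has weight $z_i$.

Let the input be the root of a perfect binary tree, directed away from the input, with $U\eqdef4d^2Qn$ leaves. To every source in a feeder of weight $t$, allot $tw_{r-1}$ of these leaves. This can be done using each leaf exactly once, because the total demand is
\[
2d\sum_{i=0}^{d-1}\sum_{z\in Z}z_i=2d\cdot d\cdot n\cdot2Q=U .
\]
Join the allotted leaves to their source by a balanced binary tree directed toward the source. The gates added in this paragraph have level $r+1$.

Finally, join $Z$ to the output by a perfect binary tree directed toward the output, and give its internal nodes level $-1$. The circuit has degree at most $D$. Each of the levels $0,\dots,r$ contains at most $2d^2n$ gates, so $\#\Gamma\asymp U$. The levels of adjacent gates differ by at most one, and there are no edges inside any of the levels $0,\dots,r$.

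In every feeder of type $i$, set $\x=1$ at the left root and at $i$ of the $d$ sources of the right root. Set $\x=0$ at all other gates. Since AND and NAND are complementary, we can choose the operations in topological order so that these are the gate values on input $0$. As $r\ge3$, the gates of $Z$ and their in-neighbors have value $0$. Hence the gates of $Z$ are AND gates.

\medskip\noindent\emph{Step 2: the stationary distribution.}
An excursion of the walk from the output back to the output visits each node at most once, and its length is always $\lesssim\log(2n)$. Let $\bar T$ be its mean length. Then $\bar T\phi(v)$ is the probability that an excursion visits $v$, and $\bar T\phi(u)P_{uv}$ is the probability that it uses the edge $u\to v$.

In a feeder of weight $t$, these probabilities are $tw_{r-1}/U$ for a source, $dtw_j/U$ for a node of level $a\le j<r$, $2dtw_j/U$ for a node of level $1\le j<a$, and $2dt/U$ for an edge into $Z$. In particular, every node of $G$ is visited with probability at least $1/U$. All mean hitting times are therefore $\lesssim U\log(2n)$, and~\eqref{eq:metric} gives~(i).

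Let $M=-\Delta$. The sign can be absorbed into the weights, so we may build the probe with $M$ in place of $\Delta$. For a feeder of weight $t$, define
\begin{equation}\label{eq:c}
c_j=\frac{w_j}{dn\bar T}\cdot\frac t{2Q}\cdot\begin{cases}1/2,&0\le j<a,\\ 1/4,&a\le j<r.\end{cases}
\end{equation}
The probabilities just computed show that a node $v$ of level $j<r$ in this feeder has the following two properties.
\begin{itemize}
\item The entries $M_{vu}$, for the in-neighbors $u$ of $v$ in the feeder, are equal and sum to $c_j$.
\item If $j\ge1$, then $M_{vv}=-2c_j$.
\end{itemize}

We evaluate powers of $M$ by summing over walks. Call a step an \emph{ascent} if it raises the level, and a \emph{pause} if it stays at the same gate. Suppose that $g$ vanishes on all levels below $j$. Then $M^ig$ vanishes below level $j-i$. At level $j-i$, only walks consisting of $i$ ascents contribute, and their weights are positive. If $1\le j-i+1$ and $j<r$, then at level $j-i+1$ only two kinds of walks contribute: those with $i$ ascents, and those with $i-1$ ascents and one pause.

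\medskip\noindent\emph{Step 3: the first two layers detect the type.}
For a given feeder, put
\[
\Pi_1=\prod_{j=a}^{r-1}c_j,\quad \Pi_2=\prod_{j=a'}^{a-1}c_j,\quad
\theta_1=\frac2{c_{r-1}}\sum_{j=a}^{r-1}c_j,\quad
\theta_2=\frac{c_{a-1}}{2c_{r-1}},\quad
\theta_3=\frac2{c_{a-1}}\sum_{j=a'}^{a-1}c_j .
\]
By~\eqref{eq:c}, the numbers $\theta_1,\theta_3\in[2,2p]$ and $\theta_2\in(0,1]$ are the same for all feeders.

The vector $\x$ vanishes below level $r-1$. Hence $F=M^p\x$ vanishes below level $a-1$, and in a feeder of type $i$,
\[
F=\begin{cases}
\theta_2\Pi_1&\text{on level }a-1,\\
-\theta_1\Pi_1&\text{on level $a$ of the left copy},\\
(i/d)\,\Pi_1&\text{on level $a$ of the right copy}.
\end{cases}
\]
The first value comes from $p$ ascents to the left root. The second comes from $p-1$ ascents to the left root and one pause. The third comes from $p$ ascents to the sources of the right root.

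Let the first hidden layer consist of $F_+$ and $(-F)_+$, and put $H^\pm=M^p(\pm F)_+$. Below level $a'$ we have $H^-=0$ and $H^+\ge0$. On level $a'$ of a feeder of type $i$,
\[
H^-=\frac{\theta_1}2\,\Pi_1\Pi_2,\qquad H^+=\Big(\frac i{2d}-\theta_2\theta_3\Big)\Pi_1\Pi_2 .
\]
Indeed, $p$ ascents reach level $a$ of each copy with weight $\Pi_2/2$, and the walks with one pause reach level $a-1$ with total weight $-\theta_3\Pi_2$.

Let the second hidden layer consist of the features
\[
g_e=(\zeta_eH^--H^+)_+,\qquad\zeta_e=\frac{e/d-2\theta_2\theta_3}{\theta_1},\qquad e=-1,0,\dots,d .
\]
Here $|\zeta_e|\le2p+1$. Each $g_e$ vanishes below level $a'$ and equals $\Pi_1\Pi_2\,(e-i)_+/(2d)$ on level $a'$ of a feeder of type $i$. For $0\le e<d$, the second difference $\chi_e=g_{e+1}-2g_e+g_{e-1}$ therefore vanishes below level $a'$, and on level $a'$ of a feeder of type $i$,
\begin{equation}\label{eq:chi}
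\chi_e=\frac{\Pi_1\Pi_2}{2d}\,\mathbf 1_{\{i=e\}} .
\end{equation}

\medskip\noindent\emph{Step 4: the remaining layers read the address and interpolate.}
For $3\le l\le L-2$, if there are such $l$, let layer $l$ consist of the features $(\pm M^{p(l-2)}\chi_e)_+$. Since $s=s_+-(-s)_+$, layer $L-1$ can compute any collection of features $\langle\mathbf w,Y\rangle_+$ with $\|\mathbf w\|_1\le1$, where $Y_e=M^{a'}\chi_e$. All rows of the matrices $W_1,\dots,W_{L-1}$ used so far have $\ell^1$-norm at most $2p+2$.

At $z\in Z$, only walks consisting of $a'$ ascents contribute to $Y_e(z)$. By~\eqref{eq:chi}, they must enter the feeder of type $e$ that contains $z$, which has weight $z_e$. Thus
\[
Y_e(z)=\frac1{2d}\prod_{j=0}^{r-1}c_j=A\Big(\frac{z_e}{2Q}\Big)^r,
\qquad A\eqdef\frac{2^{-r-p-1}}{d^{\,r+1}\,\bar T^{\,r}}\prod_{j=0}^{r-1}\frac{w_j}n .
\]
The points $\xi_z=Y(z)/A$ lie in $[0,(3/2)^r]^d$, and their coordinate $e=0$ equals $1$. Distinct elements of $Z$ differ by at least $2$ in some coordinate, and $z_e/(2Q)\ge1/2$. Hence the $\xi_z$ have pairwise distances at least $2^{1-r}/Q$.

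By Lemma~\ref{lem:interp}, every $\mathbf s\in[-1,1]^Z$ is the restriction to $Z$ of a linear combination of features of layer $L-1$, with coefficients of $\ell^1$-norm $\lesssim A^{-1}\sqrt n\,d^2Q^2\log(2n)$. Let $W_L$ be the product of the column $\mathbf u$ with this row of coefficients. By positive homogeneity of the ReLU, we can rescale the matrices, by factors independent of $\mathbf s$, to meet the constraints $\|W_l\|_{\rm op}\le\beta_l$. The resulting probe equals $\rho\,s_z\mathbf u$ on $Z$, with
\[
\rho\asymp\frac A{\sqrt n\,d^2Q^2\log(2n)} .
\]
Decreasing $\rho$ by a constant factor ensures $\rho\le c_J$. Since $d,\bar T\lesssim\log(2n)$, this proves~\eqref{eq:rho}.
\end{proof}

\section{Proof of main theorem and its corollaries}\label{a:main}

Proposition~\ref{prop:circuit} does not control the probes outside $Z$. The next lemma removes the contribution of those gates by a coupling.

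\begin{lemma}\label{lem:gap}
Take the circuit of Proposition~\ref{prop:circuit}, and suppose that $n\le2N$ and $\mu(z)=\pi/n$ for every $z\in Z$. Then $\E\Gap\gtrsim\pi\sqrt{n/N}\,\rho^\alpha$.
\end{lemma}

\begin{proof}
Form a second sample by keeping each $V_i\notin Z$ and replacing each $V_i\in Z$ by an independent uniform element of $Z$. It has the same law as the first. Let $\Gap'$ be its gap, and let $X_z$ be the number of occurrences of $z$ in the first sample minus the number in the second.

Choose $f\in\mathcal H$ that equals $\rho\mathbf u$ on $\{z\in Z:X_z>0\}$ and $\mathbf 0$ on the rest of $Z$. The two empirical risks of $f$ have the same terms outside $Z$. By (A) and the triangle inequality,
\begin{equation}\label{eq:couple}
\Gap+\Gap'\ge\frac{(c_J\rho)^\alpha}N\sum_{z\in Z}(X_z)_+ .
\end{equation}
Each $X_z$ is a sum of $N$ independent symmetric variables with values in $\{0,\pm1\}$. Its variance is $s=2N\frac\pi n(1-\frac1n)\ge\pi N/n$, and $\E X_z^4\le s+3s^2$. H\"older's inequality and $N/n\ge1/2$ give
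\[
2\,\E(X_z)_+=\E|X_z|\ge\frac{(\E X_z^2)^{3/2}}{(\E X_z^4)^{1/2}}\ge\frac12\min\{s,\sqrt s\}\ge\frac\pi3\sqrt{\frac Nn}.
\]
Taking expectations in~\eqref{eq:couple} completes the proof.
\end{proof}

We use two measures of full support. For the uniform measure on $\Gamma$, Proposition~\ref{prop:circuit}(i) gives $\pi\gtrsim1/(d^2Q)$. For the \emph{mixed} measure, the average of the uniform measures on $\Gamma$ and on $Z$, we have $\pi\ge1/2$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Since $\gamma(1)=1$, we have $\Psi\ge N^{-1/2}$. Proposition~\ref{prop:instance} and Lemma~\ref{lem:holder} therefore give $\E\Gap\lesssim\Psi$. By Lemma~\ref{lem:dom} and~\eqref{eq:rows}, $\|f(v)\|\lesssim1$ for all $f\in\mathcal H$ and $v\in\Gamma$. Changing one sample point thus changes $\Gap$ by $\lesssim1/N$, and the bounded differences inequality gives the tail bound.

(ii) Let $n$ be the power of two with $n_*<n\le2n_*$, so that $\gamma(n)\asymp\gamma(n_*)$. By~\eqref{eq:params} and~\eqref{eq:rho},
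\[
\rho\gtrsim\frac{\gamma(n)}{Q^{r+2}\log^{2r+4}(2n)}\gtrsim\Lambda^{-(4r+8)}\gamma(n_*),\qquad d^2Q\lesssim\Lambda^4 .
\]
Lemma~\ref{lem:gap} now gives $\E\Gap\gtrsim\Lambda^{-4-(4r+8)\alpha}\,\Psi$ for the uniform measure, and $\E\Gap\gtrsim\Lambda^{-(4r+8)\alpha}\,\Psi$ for the mixed measure. As $\Lambda\ge1$, both claims follow.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:critical}]
For $D=\infty$ we have $\Psi=N^{-\min\{1/2,3\alpha/2\}}$ and $\Lambda\le\log(4N)$, which gives (i). If $D$ is finite and $\alpha\ge1/(2r+1)$, then $\sqrt N\,\Psi\le\sqrt{n_*}\le D^{(r-1)/2}$, so $\alpha$ is size-free.

Now fix a power of two $D$, and let $N=n$ tend to infinity through powers of two. Eventually $d=D$ and $Q\le2n^{1/(D-1)}$. Since $w_j\ge1$, inequality~\eqref{eq:rho} and Lemma~\ref{lem:gap} give, for the mixed measure,
\[
\E\Gap\gtrsim\Big(n^{-r-\frac12-\frac2{D-1}}\,\log^{-2r-4}(2n)\Big)^\alpha .
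\]
Hence $\sqrt N\,\E\Gap\to\infty$ whenever $\alpha\big(2r+1+\frac4{D-1}\big)<1$. Every $\alpha<1/(2r+1)$ satisfies this for some $D$, which proves (ii). For $D=2$ we have $Q=n$, so $k=\#\Gamma\asymp n^2$. With $\alpha=1/\log k$, the right side of the last display is bounded below by a positive constant. This proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:diam}]
By~\eqref{eq:rows}, $b_*\lesssim\phi$ on $\Gamma$. The first inequality follows from Proposition~\ref{prop:instance} and the identity $(1-q)\alpha/q=(1-3\alpha)/2$. Some node has stationary mass at most $1/\#V$, so~\eqref{eq:metric} gives $\mathsf H_q(\phi)\le\log\#V\le\diam(G)$. This is the second inequality.

For optimality, take $D=\infty$ and $N=n$ in Proposition~\ref{prop:circuit}, with uniform sampling. Then $Q\le32$, and so $\diam(G)\le(1+o(1))\log n$ as $n\to\infty$. On the other hand,~\eqref{eq:params},~\eqref{eq:rho} and Lemma~\ref{lem:gap} give
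\[
\sqrt N\,\E\Gap\ge n^{(1-3\alpha)/2-o(1)} .
\]
No coefficient smaller than $(1-3\alpha)/2$ is compatible with these two estimates.
\end{proof}

\end{document}
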